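# A Short Proof of the Agnostic Bound for Class-Conditional Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Hanneke showed that, for a constant number of labels, agnostic learning with class-conditional queries has query complexity $\tilde\Theta(d\eta^2/\epsilon^2)$. We give short proofs of both halves of this theorem. The lower bound follows from one variance computation, with no reduction to active learning. The upper bound follows from one run of Weighted Majority, which labels an entire sample without knowing the noise rate. Both arguments cover a wider range of parameters than the original ones.

## 1 Introduction

In many applications of machine learning, an expert can find an example of a given class in a collection much faster than she can label the collection. A *class-conditional query* models this interaction. The learner names a label and a set of unlabeled examples, and the expert points to an example in the set that has this label, or reports that there is none.

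Without noise, the power of these queries is easy to explain. They supply counterexamples, so the learner can run the Halving algorithm (Littlestone, 1988; Angluin, 1988; Hanneke, 2009; Bressan et al., 2022) or another online learner (Kontonis, Ma, and Tzamos, 2024). The noisy case was settled by Balcan and Hanneke (2012). Their main theorem says that, for a class of Natarajan dimension $d$ and noise rate $\eta$, reaching error $\eta+\epsilon$ takes $\tilde\Theta(d\eta^2/\epsilon^2)$ queries. Hanneke (2025) has since obtained this leading term with ordinary label requests. That does not subsume the theorem, because label requests can cost $\Omega(1/\epsilon)$ even when $d=2$ and $\eta=0$ (Dasgupta, 2005).

The original proof has several layers. Its lower bound simulates each query by label requests and controls their number through a coupling with geometric variables and a tail bound. It then invokes the active learning lower bound of Beygelzimer, Dasgupta, and Langford (2009), which extends that of Kääriäinen (2006). Its upper bound builds an $\epsilon$-cover, runs a robust halving procedure on random subsamples whose size is tuned to the noise rate, and corrects the resulting classifier in a second phase. We know of no earlier simplification of this proof.

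**Our Results.** We prove the theorem from two outside facts, Hoeffding's inequality and the multiclass Sauer lemma.

1. For the lower bound, we keep the hard distributions and the scanning oracle used by Balcan and Hanneke, but analyze them directly. Each label the oracle inspects moves the posterior mean by an amount whose variance can be charged to the probability that this label ends the query. The uniform prior on a cube goes back to Assouad (1983), and tracking the quadratic variation of a posterior is a classical device (Aumann and Maschler, 1995). Our contribution is the charging step.

2. For the upper bound, we keep their plan of labeling a whole sample and their way of finding a mistake. We replace the cover and both phases by the Weighted Majority algorithm of Littlestone and Warmuth (1994), with its standard analysis. Multiplicative weights have also been used with unreliable counterexamples, by Emamjomeh-Zadeh and Kempe (2017). The point here is that a counterexample can be removed from the sample, so each noisy label is paid for at most once.

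3. The same algorithm adapts to an unknown noise rate. A small variant removes the number of labels from the leading term, up to a logarithm.

We do not revisit the separate results of Balcan and Hanneke on bounded noise.

## 2 Formal Setting

Let $\mathbb C$ be a class of functions from $\mathcal X$ to $\mathcal Y=\{1,\dots,k\}$, where $k\ge2$. A set of points $a_j$ is *shattered* if there are labels $u_j^{+}\neq u_j^{-}$ such that every choice of one of these two labels at each $a_j$ is realized by some $h\in\mathbb C$. The *Natarajan dimension* $d$ is the largest size of a shattered set. We assume $1\le d<\infty$, together with the usual measurability conditions.

Examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently from an unknown distribution, and the learner sees only the $x_i$. A query is a pair $(\ell,S)$, where $\ell\in\mathcal Y$ and $S$ is a finite set of indices. The oracle returns an index $i\in S$ of its choice with $y_i=\ell$, or "none" if there is no such index.

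Write $\mathrm{err}(h)=\mathbb P(h(x)\ne y)$, and write $\mathrm{err}_n(h)$ for the fraction of the first $n$ examples that $h$ misclassifies. The *noise rate* is $\nu=\inf_{h\in\mathbb C}\mathrm{err}(h)$. We reserve $\eta$ for an upper bound on $\nu$.

**Definition 1.** The *query complexity* $\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)$ is the least $q$ for which some learner has the following guarantee. For every distribution with $\nu\le\eta$ and every oracle, with probability at least $1-\delta$, it makes at most $q$ queries and outputs a classifier $\hat h$ with $\mathrm{err}(\hat h)\le\nu+\epsilon$. The learner may be randomized, and $\hat h$ need not belong to $\mathbb C$.

## 3 The General Agnostic Case

We prove the theorem of Balcan and Hanneke in the following explicit form.

**Theorem 2.** *Suppose $d\ge2$, $\eta\ge0$, $\epsilon>0$, $\eta+2\epsilon\le1/2$ and $0<\delta\le1/4$. Then, for a universal constant $c$,*
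$$
\frac{d-1}{1024}\Big(2+\frac\eta\epsilon\Big)^2\;\le\;\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)\;\le\;c\,k\Big(1+\frac{\eta^2}{\epsilon^2}\Big)\Big(d\log\frac k\epsilon+\log\frac1\delta\Big).
$$
*The upper bound holds for all $d\ge1$, $\eta\in[0,1]$ and $\epsilon,\delta\in(0,1)$.*

For constant $k$ and $\eta\ge\epsilon$, this is $\tilde\Theta(d\eta^2/\epsilon^2)$. The original proofs assume $2\epsilon\le\eta<1/4$ for the lower bound and $\eta+\epsilon\le1/32$ for the upper bound, and both ranges are contained in ours. The original upper bound also has an additive term $\tilde O(kd)$, and Theorem 2 shows that a term of order $d$ is necessary.

The condition $d\ge2$ is implicit in the original construction and cannot be dropped. If $\mathcal X$ is a single point, $k=2$ and $\eta<1/32$, then a majority vote of $O(\log(1/\delta))$ labels finds the best classifier, whatever $\epsilon$ is.

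### 3.1 Proof of the Lower Bound

We hide $m=d-1$ random signs behind coins of bias $\gamma$. A successful learner must bring the squared norm of their posterior mean up to $\Omega(m)$, while each query adds only $O(\gamma^2)$ to it on average.

**Proof.** Let $a_0,\dots,a_m$ be shattered, with label pairs $u_j^\pm$. Put $\beta=2\eta+4\epsilon\le1$ and $\gamma=4\epsilon/\beta\le1$. For $b\in\{\pm1\}^m$, define a distribution as follows. The point $a_0$ has mass $1-\beta$ and label $u_0^+$. Each other $a_j$ has mass $\beta/m$, and its label is $u_j^\sigma$ with probability $(1+\gamma b_j\sigma)/2$, for $\sigma=\pm1$. A Bayes classifier lies in $\mathbb C$, so $\nu=\beta(1-\gamma)/2=\eta$.

Draw $b$ uniformly. Take a learner that meets Definition 1 with $q$ queries, and stop it with an arbitrary output if it attempts more. Set $\hat b_j=1$ if $\hat h(a_j)=u_j^+$, and $\hat b_j=-1$ otherwise. Each $j$ with $\hat b_j\ne b_j$ adds at least $\beta\gamma/m=4\epsilon/m$ to the excess error. So with probability at least $3/4$ there are at most $m/4$ such $j$, and therefore
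$$
\mathbb E\langle b,\hat b\rangle\;\ge\;\frac34\cdot\frac m2-\frac14\cdot m\;=\;\frac m8. \tag{1}
$$

Let the oracle answer $(\ell,S)$ by scanning $S$ in increasing order and returning the first index with label $\ell$. On reaching $i$, it *uncovers* $y_i$ if this has not been done before and $x_i=a_j$ with $j\ge1$ and $\ell\in\{u_j^+,u_j^-\}$. In every other case, it is already known whether $y_i=\ell$. Call an uncovering a *hit* if $y_i=\ell$. A hit ends the query, so there are at most $q$ hits.

Fix the unlabeled sequence and the learner's random bits, which are independent of $b$. The interaction is now a finite decision tree that uncovers one label at each internal node. Let $\mu$ be the conditional mean of $b$ given the labels uncovered so far, so that $\mu=0$ at the root. The likelihood of a path is a product of factors $(1+\gamma b_j\sigma)/2$, each involving one coordinate of $b$. Hence the coordinates remain independent, and uncovering a label at $a_j$ changes only $\mu_j$.

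That label is $u_j^\sigma$ with conditional probability $(1+\gamma\mu_j\sigma)/2$. One of the two outcomes is a hit, so the probability $p$ of a hit satisfies $4p(1-p)=1-\gamma^2\mu_j^2$. If $|\mu_j|=1$, then $\mu$ does not change. Otherwise Bayes' rule replaces $\mu_j$ by
$$
\frac{\mu_j+\gamma\sigma}{1+\gamma\mu_j\sigma}\;=\;\mu_j+\frac{\gamma\sigma(1-\mu_j^2)}{1+\gamma\mu_j\sigma}.
$$
The increment has mean zero, so the expected increase in $\|\mu\|^2$ is its second moment,
$$
\frac{\gamma^2(1-\mu_j^2)^2}{1-\gamma^2\mu_j^2}\;\le\;\gamma^2(1-\gamma^2\mu_j^2)\;\le\;4\gamma^2p. \tag{2}
$$

Sum (2) over the nodes, weighting each by the probability of reaching it. The final value of $\mu$ then satisfies $\mathbb E\|\mu\|^2\le4\gamma^2\,\mathbb E[\text{number of hits}]\le4\gamma^2q$. The leaf determines $\hat b$. Averaging over what we fixed, and using (1) and Cauchy–Schwarz, we get
$$
\frac m8\;\le\;\mathbb E\langle b,\hat b\rangle\;=\;\mathbb E\langle\mu,\hat b\rangle\;\le\;\sqrt{m\cdot4\gamma^2q}.
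$$
Thus $q\ge m/(256\gamma^2)=(d-1)(2+\eta/\epsilon)^2/1024$. ∎

### 3.2 Upper Bound

Algorithm 1 recovers all the labels of a sample, including the noisy ones, and then minimizes the empirical error. It is deterministic, and its only parameter is the sample size. Step 2(b) is the Find-Mistake subroutine of Balcan and Hanneke.

---

**Algorithm 1: Weighted Majority on a Sample**

**Input:** The points $x_1,\dots,x_n$.

1. Let $V=\{(h(x_1),\dots,h(x_n)):h\in\mathbb C\}$. Give each $v\in V$ weight $w(v)=1$, and let $W=\{1,\dots,n\}$.
2. Repeat:
   - (a) For each $i\in W$, let $g_i$ be a label $\ell$ maximizing $\sum_{v:\,v_i=\ell}w(v)$.
   - (b) Query $(\ell,\{i\in W:g_i\ne\ell\})$ for $\ell=1,\dots,k$, until an index $i$ is returned. If all $k$ answers are "none", record $g_i$ as the label of each $i\in W$ and leave the loop.
   - (c) Record $y_i$, delete $i$ from $W$, and halve $w(v)$ for every $v$ with $v_i\ne y_i$.

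**Output:** A classifier $\hat h\in\mathbb C$ with the fewest mistakes on the recorded labels.

---

**Lemma 3.** *Let $M=n\min_{h\in\mathbb C}\mathrm{err}_n(h)$. For any labels and any oracle, Algorithm 1 records $y_1,\dots,y_n$ correctly, using at most $k(3M+3\log_2|V|+1)$ queries.*

**Proof.** Every round but the last shrinks $W$, so the loop ends. An index $i\in W$ with $g_i\ne y_i$ belongs to the set queried for $\ell=y_i$. So $k$ answers of "none" certify all the remaining labels.

In Step 2(c) we have $y_i\ne g_i$. The vectors with $v_i=y_i$ therefore carry at most half of the total weight, and the step multiplies the total by at most $3/4$. No index is returned twice, so the weight of the best vector is halved at most $M$ times. If Step 2(c) is executed $T$ times, then
$$
2^{-M}\le(3/4)^T|V|,
$$
which gives $T\le3(M+\log_2|V|)$. Each of the $T+1$ rounds uses at most $k$ queries. ∎

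It remains to choose $n$, which is a question about passive learning. For $\rho,\delta\in(0,1)$, let
$$
n(\rho,\delta)=\left\lceil\frac{16}{\rho^2}\Big(d\ln\frac{16k^2}{\rho^2}+\ln\frac4\delta\Big)\right\rceil .
$$

**Theorem 4.** *Suppose $\nu\le\eta\le1$ and $\epsilon,\delta\in(0,1)$. Run Algorithm 1 with $n=n(\rho,\delta)$, where $\rho=\epsilon/(8\sqrt{\eta+\epsilon})$. With probability at least $1-\delta$, we have $\mathrm{err}(\hat h)\le\nu+\epsilon$ and the number of queries obeys the upper bound of Theorem 2.*

**Proof.** First let $\rho\in(0,1)$ be arbitrary. We use a standard uniform convergence bound, proved as Lemma 6 in Appendix A. It gives $\log_2|V|\le n\rho^2$ and, with probability at least $1-\delta$,
$$
\big|\sqrt{\mathrm{err}(h)}-\sqrt{\mathrm{err}_n(h)}\big|\le\rho\qquad\text{for all }h\in\mathbb C .
$$
By Lemma 3, $\hat h$ minimizes $\mathrm{err}_n$. So on this event, $s=\sqrt{M/n}$ satisfies
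$$
|s-\sqrt\nu|\le\rho\qquad\text{and}\qquad\sqrt{\mathrm{err}(\hat h)}\le s+\rho. \tag{3}
$$
In particular $M\le2n(\nu+\rho^2)$, and Lemma 3 bounds the number of queries by
$$
O\big(kn(\nu+\rho^2)\big)=O\Big(k\Big(1+\frac\nu{\rho^2}\Big)\Big(d\log\frac k\rho+\log\frac1\delta\Big)\Big). \tag{4}
$$
For the stated $\rho$, (3) gives $\mathrm{err}(\hat h)\le(\sqrt\nu+2\rho)^2\le\nu+\epsilon/2+\epsilon/16$. Also $\rho\ge\epsilon/12$ and $\nu/\rho^2\le64\eta(\eta+\epsilon)/\epsilon^2=O(1+\eta^2/\epsilon^2)$, so (4) is the required bound. ∎

This completes the proof of Theorem 2. The rest of this section gives two extensions.

**Note.** The factor $k$ can be removed from the leading term by collecting $k$ mistakes per round. Keep $g$ fixed during a round. For each $\ell$ in turn, repeat its query until the answer is "none", recording each returned label and deleting its index from $W$. End the round as soon as $k$ indices have been returned. A round costs at most $2k$ queries, and one that finds fewer than $k$ mistakes certifies all the remaining labels.

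After any other round, multiply $w(v)$ by $1-f(v)/2$, where $f(v)$ is the fraction of the $k$ new examples on which $v$ errs. The weighted mean of $f$ is at least $1/2$, so the total weight is again multiplied by at most $3/4$. Since $1-f/2\ge2^{-f}$ on $[0,1]$, the best vector keeps weight at least $2^{-M/k}$. The cost in Lemma 3 becomes $6M+6k\log_2|V|+2k$, and the proof of Theorem 4 yields
$$
\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)=O\Big(\Big(k+\frac{\eta^2}{\epsilon^2}\Big)\Big(d\log\frac k\epsilon+\log\frac1\delta\Big)\Big).
$$

Balcan and Hanneke also show that the learner need not know a bound on the noise rate. We used $\eta$ only to choose the sample size, so a stopping rule is enough.

**Theorem 5.** *There is a learner, given $\epsilon,\delta\in(0,1)$ but no bound on $\nu$, that with probability at least $1-\delta$ outputs $\hat h$ with $\mathrm{err}(\hat h)\le\nu+\epsilon$ after*
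$$
O\Big(k\Big(\frac{\nu^2}{\epsilon^2}+\log\frac2\epsilon\Big)\Big(d\log\frac k\epsilon+\log\frac1\delta\Big)\Big)
$$
*queries.*

**Proof.** Let $J=\lceil\log_2(12/\epsilon)\rceil$. For $\rho=2^{-1},\dots,2^{-J}$, run Algorithm 1 with $n=n(\rho,\delta/J)$, compute $s$ from the recorded labels, and stop with output $\hat h$ if $4\rho(s+\rho)\le\epsilon$. With probability at least $1-\delta$, every run satisfies (3) and (4), with $\delta/J$ in place of $\delta$. When the learner stops, (3) gives
$$
\mathrm{err}(\hat h)-\nu=\Big(\sqrt{\mathrm{err}(\hat h)}-\sqrt\nu\Big)\Big(\sqrt{\mathrm{err}(\hat h)}+\sqrt\nu\Big)\le2\rho\cdot2(s+\rho)\le\epsilon .
$$
Let $\rho_*=\epsilon/(8\sqrt{\nu+\epsilon})$, which lies in $[2^{-J},1/8]$. If $\rho\le\rho_*$, then $4\rho(s+\rho)\le4\rho\sqrt\nu+8\rho^2\le\epsilon$. So the learner does stop, and every run has $\rho>\rho_*/2$. The factors $1+\nu/\rho^2$ in (4) therefore sum to $O(J+\nu/\rho_*^2)=O(J+\nu^2/\epsilon^2)$, which gives the claim. ∎

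## 4 Other Types of Queries

Both proofs apply to *mistake queries*. Here the learner proposes labels $(g_i)_{i\in S}$ and receives a pair $(i,y_i)$ with $y_i\ne g_i$, if one exists. Step 2(b) becomes a single query, which saves the factor $k$ in Theorem 2.

For the lower bound, let the oracle scan $S$ for the first mistake, uncovering each unknown label it reaches, and call an uncovering a hit if $y_i\ne g_i$. Either one or both of the two outcomes are hits, so (2) still holds. The rest of the proof is unchanged.

## 5 Conclusions

The rate $d\eta^2/\epsilon^2$ has a short explanation in each direction. A query reveals about as much as one toss of a coin of bias $\epsilon/\eta$, and the learner must find the direction of the bias for most of $d-1$ such coins. Conversely, passive learning needs about $d\eta/\epsilon^2$ examples, and Weighted Majority labels all of them while paying mainly for the $\eta$ fraction that are noisy.

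## References

D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I*, 296:1021–1024, 1983.

R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

M.-F. Balcan and S. Hanneke. Robust interactive learning. In *COLT*, 2012. Our comparisons refer to the version arXiv:1111.1422.

A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. arXiv:2209.03996, 2022.

C. Cortes, S. Greenberg, and M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. arXiv:1310.5796, 2013.

S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

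E. Emamjomeh-Zadeh and D. Kempe. A general framework for robust interactive learning. In *NIPS*, 2017.

S. Hanneke. *Theoretical Foundations of Active Learning*. PhD thesis, Carnegie Mellon University, 2009.

S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71:219–240, 1995.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

M. Kääriäinen. Active learning in the non-realizable case. In *ALT*, 2006.

V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. arXiv:2405.07937, 2024.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108:212–261, 1994.

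V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

## Appendix A. Useful Facts

We use two published inequalities.

- **Multiclass Sauer lemma** (Haussler and Long, 1995). On any $N\ge d$ points, $\mathbb C$ realizes at most $\sum_{i=0}^d\binom Ni\binom k2^i\le\big(eNk^2/(2d)\big)^d$ label vectors.
- **Hoeffding's inequality** (Hoeffding, 1963). If $Z$ is a sum of at most $K$ independent uniform signs and $r>0$, then $\mathbb P(|Z|>r\sqrt K)\le2e^{-r^2/2}$.

The next lemma is a form of the relative deviation bound of Vapnik and Chervonenkis (see Vapnik, 1998; Cortes, Greenberg, and Mohri, 2013). For completeness, we prove it by their symmetrization method.

**Lemma 6.** *Let $\rho,\delta\in(0,1)$ and $n=n(\rho,\delta)$. On any $2n$ or fewer points, $\mathbb C$ realizes at most $(\delta/4)e^{n\rho^2/8}$ label vectors. With probability at least $1-\delta$, every $h\in\mathbb C$ satisfies $\big|\sqrt{\mathrm{err}(h)}-\sqrt{\mathrm{err}_n(h)}\big|\le\rho$.*

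**Proof.** By the Sauer lemma, the inequality $\ln(ex)\le x$ and the choice of $n$, the logarithm of the number of label vectors is at most
$$
d\ln\frac{enk^2}{d}\;=\;d\ln\frac{16k^2}{\rho^2}+d\ln\frac{en\rho^2}{16d}\;\le\;\Big(\frac{n\rho^2}{16}-\ln\frac4\delta\Big)+\frac{n\rho^2}{16}.
$$
This is the first claim.

Let $A_h$ and $B_h$ count the mistakes of $h$ on the sample and on an independent second sample of size $n$. Put $\lambda_h=n\,\mathrm{err}(h)$ and $r=\rho\sqrt n/2$, so that $r^2\ge2$. We must bound the probability $P$ that $|\sqrt{A_h}-\sqrt{\lambda_h}|>2r$ for some $h$. For a fixed $h$ with $\lambda_h>0$,
$$
\mathbb E\big(\sqrt{B_h}-\sqrt{\lambda_h}\big)^2\le\mathrm{Var}(B_h)/\lambda_h\le1,
$$
and the left side vanishes if $\lambda_h=0$. By Markov's inequality, $|\sqrt{B_h}-\sqrt{\lambda_h}|\le r$ with probability at least $1/2$. Applying this to an $h$ that violates the bound on the first sample gives
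$$
\frac P2\;\le\;\mathbb P\Big(\exists h:\big|\sqrt{A_h}-\sqrt{B_h}\big|>r\Big)\;\le\;\mathbb P\Big(\exists h:|A_h-B_h|>r\sqrt{A_h+B_h}\Big).
$$

Now swap the $i$th examples of the two samples with probability $1/2$, independently for each $i$. This preserves their joint distribution. Given the examples before swapping, $A_h+B_h$ is fixed and $A_h-B_h$ is a sum of at most $A_h+B_h$ independent uniform signs. Hoeffding's inequality and a union bound over the label vectors give
$$
\frac P2\le\frac\delta4\,e^{n\rho^2/8}\cdot2e^{-r^2/2}=\frac\delta2 .
$$
Hence $P\le\delta$. ∎
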